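\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Dc}{\mathcal D}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{SPARE: Lipschitz Transport onto Bounded Perturbations\\ of the Gaussian via One Extra Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz map that pushes a Gaussian measure onto a target carries the Gaussian functional inequalities with it. By the Holley--Stroock principle, many of these inequalities also survive when the density is multiplied by a factor bounded above and below. It is natural to ask whether a Lipschitz map lies behind this principle too, but the known constructions require regularity of the factor.
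We settle the question in every dimension $d\ge2$. First, there are smooth perturbations of the Gaussian measure on $\R^d$, arbitrarily small in the uniform norm, that are not its image under any Lipschitz map, injective or not. Second, for every bounded measurable $V$, the perturbation by $e^{-V}$ is a Lipschitz image of the Gaussian measure on $\R^{d+1}$, with constant at most $C_de^{C_d\osc V}$. The number of Gaussian coordinates required is therefore exactly $d+1$.
The map comes from SPARE (\emph{\textbf{S}pace-filling \textbf{P}artitions with \textbf{A}daptive \textbf{R}esidual \textbf{E}quidistribution}), which builds a chart from a requested density and then corrects the request for the mass that the chart misplaces. The same construction gives a Lipschitz version of Moser's theorem for measurable densities on a cube, using one auxiliary variable.
\end{abstract}

\section{Introduction}\label{sec:intro}

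Lipschitz images of Gaussian measures are basic objects in probability, in the study of functional inequalities~\citep{caffarelli,milman}, and in generative modeling~\citep{salmona}. Let $\gamma_k$ be the standard Gaussian measure on $\R^k$. If $\mu=F_\#\gamma_k$ and $F$ is $L$-Lipschitz, then $\mu$ inherits the Gaussian isoperimetric, log-Sobolev and concentration inequalities, with constants depending only on $L$.

There are two classical criteria for a log-Sobolev inequality. The first is strong log-concavity, and the contraction theorem of \citet{caffarelli} explains it by a Lipschitz map. The second is the criterion of \citet{holley}, which applies to the \emph{bounded perturbations}
\begin{align}
\mu_V:=\frac{e^{-V}\gamma_d}{\int e^{-V}\dd\gamma_d},\qquad V:\R^d\to\R\text{ Borel},\qquad \osc V:=\sup V-\inf V<\infty .
\label{eq:muV}
\end{align}
Lipschitz maps from $\gamma_d$ to $\mu_V$ have been constructed when $V$ is also semiconvex, Lipschitz or H\"older continuous~\citep{cfj,neeman,fms,stephanovitch}. The Holley--Stroock criterion needs no such hypothesis. This line of work therefore leaves a basic question:
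\begin{center}
\emph{(Q1) Is every bounded perturbation of $\gamma_d$ a Lipschitz image of $\gamma_d$?}
\end{center}
For $d=1$, monotone rearrangement gives a positive answer. For $d\ge2$, the usual obstructions from concentration, isoperimetry and eigenvalues~\citep{milman} give no information, since bounded perturbations affect them only through constants. We show that the answer is no.

Most uses of a Lipschitz map are indifferent to the dimension of its source, as \citet{brownian} have emphasized. This leads to a second question:
\begin{center}
\emph{(Q2) Can additional Gaussian coordinates replace regularity of $V$, and how many are needed?}
\end{center}
We show that one additional coordinate is enough.

Our approach comes from the SURFACE method of \citet{surface} for placing points on a Pareto front. That method treats the density supplied to a mesh generator as the unknown. It cuts this density into cells of prescribed mass, interpolates a chart, measures how the chart distributes mass, and updates the density. It relies on smooth data. SPARE uses the same loop for data with no regularity. Given a requested density $\sigma$, it builds a Lipschitz chart that delivers $\sigma$ exactly from a Cantor set of nearly full measure. The rest of the source produces a small \emph{spill} $E_\sigma$. The target is matched when
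\begin{align}
\underbrace{\sigma}_{\text{requested density}}+\underbrace{E_\sigma}_{\text{spill of the resulting chart}}=\underbrace{\rho_1}_{\text{target density}} .
\label{eq:balance}
\end{align}
The extra dimension allows the gaps of the Cantor set to be so thin that the spill is summable over all scales.

Our contributions are as follows.
\begin{enumerate}[label=\textbf{C\arabic*}),leftmargin=*,noitemsep]
\item In Section~\ref{sec:obstruction}, we answer (Q1) negatively for every $d\ge2$, with $V$ smooth and arbitrarily small (Theorem~\ref{thm:negative}).
\item In Section~\ref{sec:construction}, we introduce SPARE, which builds a Lipschitz chart from any measurable request that is bounded above and below.
\item In Section~\ref{sec:analysis}, we solve~\eqref{eq:balance} on a cube (Theorem~\ref{thm:cube}). We then answer (Q2): every $\mu_V$ is a Lipschitz image of $\gamma_{d+1}$ (Theorem~\ref{thm:gauss}).
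\item In Section~\ref{sec:consequences}, we extend the result to perturbations of any Lipschitz image of $\gamma_d$, derive a waist inequality for product measures, and show that exponential dependence on $\osc V$ is necessary.
\end{enumerate}

\paragraph{Related work.}
\citet{cfj} treat compactly supported perturbations under a second-derivative bound. Using the heat flow of \citet{kim}, \citet{neeman} treats bounded semiconvex $V$, and \citet{fms} treat Lipschitz $V$. \citet{stephanovitch} treats H\"older perturbations. Several of these bounds are independent of $d$, which ours is not, but all depend on the regularity of $V$. On a cube, \citet{bk} and \citet{mcmullen} found densities that are not Jacobians of bi-Lipschitz maps, and \citet{dkk} extended the obstruction to non-injective maps. These results do not decide (Q1), because a map with a Gaussian source can cover a region with infinitely many sheets. To our knowledge, neither (Q1) nor (Q2) has been answered before. Appendix~\ref{app:related} identifies the earlier ideas on which our proofs rest.

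\paragraph{Notation.}
Throughout, $d\ge2$ and $D:=d+1$. The constants $C,c>0$ depend only on $d$ and may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, $|\cdot|_\infty$ for the maximum norm, $B(x,r)$ for an open ball, and $\nabla$ for the Jacobian matrix. We identify absolutely continuous measures with their densities. Finally, $Q:=[-1,1]^d$, $X:=[-1,1]^D$, and $p:\R^D\to\R^d$ drops the last coordinate.

\section{The Obstruction in Equal Dimensions}\label{sec:obstruction}

To answer \emph{(Q1)}, we first exhibit a pattern that no finite number of sheets can produce. For $j\ge2$, put
\[
s_j:=2^{-j^2},\qquad S_j:=\{t\in[-1,1]:\operatorname{dist}(t,2^{-j}\Z)<s_j\}.
\]
For $y\in B(0,1)\subset\R^d$, define
\begin{align}
\phi(y):=\cos(2\pi y_1/s_j),\qquad\text{where $j$ is the largest index with }y_2\in S_j ,
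\label{eq:pattern}
\end{align}
and put $\phi(y):=0$ if there is no largest such index.

\begin{lemma}[Non-representable pattern]\label{lem:pattern}
Let $\varepsilon>0$ and let $B\subset B(0,1)$ be a ball. There are no Lipschitz maps $g_1,\dots,g_N:B\to\R^d$ and continuous functions $w_1,\dots,w_N:B\to\R$ such that $e^{\varepsilon\phi}=\sum_{i=1}^Nw_i\det\nabla g_i$ almost everywhere on $B$.
\end{lemma}

The proof is in Appendix~\ref{app:pattern}. To control the number of sheets, we place many copies of the pattern far from the origin. Choose $\phi_n\in C_c^\infty(B(0,1))$ with $|\phi_n|\le1$ and $\phi_n\to\phi$ almost everywhere. Put $R_n:=4^n$ and $Y_n:=\{y\in(2/R_n)\Z^d:R_n\le|y|\le2R_n\}$, and define
\begin{align}
V_\varepsilon(x):=-\varepsilon\sum_{n\ge1}\sum_{y\in Y_n}\phi_n\bigl(R_n(x-y)\bigr).
\label{eq:badV}
\end{align}
The terms have disjoint, locally finite supports, so $V_\varepsilon$ is smooth and $|V_\varepsilon|\le\varepsilon$. A volume count shows that, for each $n$, some copy receives almost all its mass from boundedly many source cubes. Passing to a limit gives the following.

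\begin{proposition}[Compact limit at infinity]\label{prop:limit}
Suppose $T:\R^d\to\R^d$ is Lipschitz and $T_\#\gamma_d=\mu_{V_\varepsilon}$. Then there are a finite union $\Omega\subset\R^d$ of disjoint closed unit cubes, a Lipschitz map $f:\Omega\to\R^d$ and a continuous density $w:\Omega\to(0,\infty)$ such that $f_\#w=e^{\varepsilon\phi}$ on $B(0,1)$.
\end{proposition}

Over some small ball, such a map $f$ splits into finitely many bi-Lipschitz sheets. This contradicts Lemma~\ref{lem:pattern}.

\begin{theorem}[Equal dimensions do not suffice]\label{thm:negative}
Let $d\ge2$ and $\varepsilon>0$.
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item For $k\le d$, no Lipschitz map $\R^k\to\R^d$ pushes $\gamma_k$ onto $\mu_{V_\varepsilon}$.
\item For every $L$ there is $V\in C_c^\infty(\R^d)$ with $|V|\le\varepsilon$ such that no $L$-Lipschitz map pushes $\gamma_d$ onto $\mu_V$.
\end{enumerate}
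\end{theorem}

Appendices~\ref{app:limit} and~\ref{app:negative} give the proofs. By part (ii), the dependence on the regularity of $V$ in the earlier bounds cannot be removed by choosing a different transport map, even if the constant may depend on $d$.

\section{The SPARE Construction}\label{sec:construction}

We turn to \emph{(Q2)} and first work on a cube, under the following assumption.

\begin{assumption}[Bounded densities]\label{ass:bounded}
For some $A\ge2$, the Borel densities $\rho_0:X\to[1/A,A]$ and $\rho_1:Q\to[1/A,A]$ have equal integrals. We write $\nu:=\rho_0\dd x$.
\end{assumption}

We use target scales $r_j$ and relative gap widths $\eta_j$ given by
\begin{align}
q:=2^{-D/d},\qquad r_j:=C_1A^{2/d}q^j,\qquad \eta_j:=c_1A^{-6}2^{-j/d},\qquad j\ge0 .
\label{eq:parameters}
\end{align}
The large constant $C_1\ge1$ is chosen first and the small constant $c_1$ second. Both depend only on $d$, and the constants $C$ in the spill estimate will not depend on $c_1$.

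\paragraph{Source cells.}
Let $\Pc_0$ consist of the single cube $P_0:=(1-\eta_0)X$. Split each $P\in\Pc_j$ into $2^D$ equal closed cubes, called \emph{slots}. Shrink each slot $\widehat P$ about its center by the factor $1-\eta_j$ to obtain a \emph{child} $P'$ of $P$. The children form $\Pc_{j+1}$. Let
\[
K:=\bigcap_{j\ge0}\bigcup_{P\in\Pc_j}P,\qquad m:=\nu(K).
\]
The set $X\setminus K$ is the union of the \emph{shells} $\widehat P\setminus P'$ and the outer shell $X\setminus P_0$. Since $\sum_j\eta_j\le C\eta_0$, we have $|X\setminus K|\le C\eta_0$. By symmetry, $|K\cap P|=2^{-jD}|K|$ for $P\in\Pc_j$. Hence, for small $c_1$, each $P\in\Pc_j$ has side between $2^{-j}$ and $2^{1-j}$, and
\begin{align}
m\ge\tfrac12\nu(X),\qquad A^{-1}2^{-jD}\le\nu(K\cap P)\le2^DA\,2^{-jD}.
\label{eq:cellmass}
\end{align}
Put $I_{P_0}:=[0,m]$. Recursively split $I_P$ into consecutive closed intervals $I_{P'}$, one for each child, of lengths $\nu(K\cap P')$.

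\paragraph{Target cells.}
The admissible requests form the convex set
\[
\Dc:=\Bigl\{\sigma\in L^2(Q):\ \tfrac1{2A}\le\sigma\le A,\ \textstyle\int_Q\sigma=m\Bigr\}.
\]
It contains $m\rho_1/\nu(X)$, and it is compact and metrizable in the weak topology. Let $H:[0,2^d]\to Q$ be a measure-preserving, $1/d$-H\"older space-filling curve (Appendix~\ref{app:tools}). We distribute mass along $H$ by inverting a cumulative distribution function:
\begin{align}
\Theta_\sigma(t):=\int_0^t\sigma(H(s))\dd s,\qquad h_\sigma:=H\circ\Theta_\sigma^{-1}:[0,m]\to Q .
\label{eq:cdf}
\end{align}
The \emph{target cell} of $P$ is $h_\sigma(I_P)$. Its \emph{site} is $y_P:=h_\sigma(\min I_P)$, except that $y_{P_0}:=0$. Every site lies in its target cell.

\begin{lemma}[Cells of prescribed mass]\label{lem:cells}
Let $\sigma\in\Dc$ and $j\ge0$.
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item The map $h_\sigma$ pushes Lebesgue measure on $[0,m]$ onto $\sigma$.
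\item For $P\in\Pc_j$, we have $\diam h_\sigma(I_P)\le CA^{2/d}q^j$.
\item A ball of radius $r\ge A^{2/d}q^j$ contains $y_P$ for at most $CA^2r^d2^{jD}$ cubes $P\in\Pc_j$.
\item Each site $y_P$ is a weakly continuous function of $\sigma\in\Dc$.
\end{enumerate}
The constants do not depend on $C_1$ or $c_1$.
\end{lemma}

\paragraph{Interpolation across the shells.}
An arbitrary Lipschitz interpolation could concentrate the mass of a shell on a null set. We prevent this with fixed maps on the model shell $\Sigma:=\{z\in\R^D:\frac12\le|z|_\infty\le1\}$.

\begin{lemma}[Nondegenerate shell maps]\label{lem:shell}
There is $\kappa\in(0,1)$, depending only on $d$, for which the following maps $\Sigma\to\R^d$ exist.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For $e\in\{\pm1\}^D$ and $v\in\R^d$ with $|v|\le\kappa$, there is a map $\Psi_{e,v}$, depending affinely on $v$, with $\sup|\Psi_{e,v}|+\Lip\Psi_{e,v}\le C$ and
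\[
\Psi_{e,v}(z)=\tfrac12p(z+e)\ \text{ if }|z|_\infty=1,\qquad \Psi_{e,v}(z)=v+2q\,p(z)\ \text{ if }|z|_\infty=\tfrac12 .
\]
\item For $r\ge1/\kappa$, there is a map $\Psi^r$ with $\sup|\Psi^r|+\Lip\Psi^r\le Cr$ and
\[
\Psi^r(z)=p(z)\ \text{ if }|z|_\infty=1,\qquad \Psi^r(z)=2r\,p(z)\ \text{ if }|z|_\infty=\tfrac12 .
\]
\end{enumerate}
Each of these maps pushes Lebesgue measure on $\Sigma$ onto a measure with density at most $C$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:construction}. By Lemma~\ref{lem:cells}(ii), we can fix $C_1$ so large that $r_0\ge1/\kappa$ and
\begin{align}
|y_{P'}-y_P|\le\kappa r_j\qquad\text{for every child $P'$ of every }P\in\Pc_j .
\label{eq:sitemotion}
\end{align}
For a cube $P$, let $z_P:P\to X$ be the bijection given by a translation and a dilation. For $0<\eta\le\frac12$, the map
\[
\tau_\eta(z):=\Bigl(1-\frac{1-|z|_\infty}{2\eta}\Bigr)\frac{z}{|z|_\infty}
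\]
stretches the thin shell $\{1-\eta\le|z|_\infty\le1\}$ onto $\Sigma$. The slots of $P\in\Pc_j$ are the sets $\widehat P=z_P^{-1}((X+e)/2)$ with $e\in\{\pm1\}^D$. We define
\begin{align}
G_\sigma:=\begin{cases}
\Psi^{r_0}\circ\tau_{\eta_0}&\text{on }X\setminus P_0,\\[2pt]
y_P+r_j\,\Psi_{e,v}\circ\tau_{\eta_j}\circ z_{\widehat P}&\text{on }\widehat P\setminus P',\quad\text{with }v:=(y_{P'}-y_P)/r_j .
\end{cases}
\label{eq:chart}
\end{align}
At $x\in K$, let $G_\sigma(x)$ be the limit of the sites of the cubes containing $x$. Finally, let $\Pi:\R^d\to Q$ fold space onto $Q$ by reflections in the walls of the tiling $Q+2\Z^d$. The map $\Pi$ is $1$-Lipschitz, is an isometry on each tile, and is the identity on $Q$. The chart is $F_\sigma:=\Pi\circ G_\sigma$. Algorithm~\ref{alg:spare} collects the steps.

\begin{algorithm}[ht]
\caption{The SPARE update}\label{alg:spare}
\begin{algorithmic}[1]
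\Require Source $\nu$, target $\rho_1$, request $\sigma\in\Dc$
\State Cut $\sigma$ into cells of masses $\nu(K\cap P)$ by~\eqref{eq:cdf} and record the sites $y_P$
\State Interpolate the sites by~\eqref{eq:chart} and fold, obtaining $F_\sigma$
\State Measure the spill $E_\sigma:=(F_\sigma)_\#(\nu|_{X\setminus K})$
\Ensure The corrected request $\mathcal U(\sigma):=\rho_1-E_\sigma$
\end{algorithmic}
\end{algorithm}

\section{Fixed-Point Analysis}\label{sec:analysis}

We need a Lipschitz bound for the chart and a uniform bound for the spill. A shell inside a cube of $\Pc_j$ has width of order $\eta_j2^{-j}$, and the chart varies by $O(r_j)$ across it. These shells together spill a density of order $\eta_j$. The two bounds therefore require
\[
\sup_j\frac{r_j2^j}{\eta_j}<\infty\qquad\text{and}\qquad\sum_j\eta_j\ \text{ small}.
\]
These conditions are compatible because $r_j2^j$ decays like $2^{-j/d}$. With a $d$-dimensional source it would not decay.

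\begin{proposition}[Chart and spill bounds]\label{prop:chart}
Suppose Assumption~\ref{ass:bounded} holds and $c_1$ is small enough. For every $\sigma\in\Dc$:
\begin{enumerate}[label=\textup{(\roman*)},noitemsep]
\item \textbf{Regularity.} $\Lip F_\sigma\le CA^7$, and $F_\sigma=p$ on $\partial X$.
\item \textbf{Exact delivery.} $(F_\sigma)_\#(\nu|_K)=\sigma$.
\item \textbf{Small spill.} $E_\sigma$ has a density, and $0\le E_\sigma\le1/(2A)$.
\end{enumerate}
\end{proposition}

Thus $\mathcal U$ maps $\Dc$ into itself. The SURFACE update contracts for smooth data, and we make no such claim for $\mathcal U$. Weak continuity is enough to produce a fixed point, which solves~\eqref{eq:balance}.

\begin{theorem}[Lipschitz Moser theorem with one extra variable]\label{thm:cube}
Under Assumption~\ref{ass:bounded}, there is $F:X\to Q$ with $F_\#\rho_0=\rho_1$, $F=p$ on $\partial X$, and $\Lip F\le CA^7$.
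\end{theorem}

The boundary condition lets us glue such maps over a tiling of $\R^d$, once each tile has the correct mass. A radial map arranges this.

\begin{proposition}[Coarse transport]\label{prop:coarse}
Let $V$ be bounded and Borel, and put $A:=2e^{\osc V}$. There are an $A^C$-Lipschitz map $T:\R^d\to\R^d$ and a locally finite tiling of $\R^d$ by closed cubes of side at most $A^C$ with the following property. On each tile $\Delta$, the measures $T_\#\gamma_d$ and $\mu_V$ have equal mass, and both densities lie in $[A^{-C}t_\Delta,A^Ct_\Delta]$ for some $t_\Delta>0$.
\end{proposition}

\begin{theorem}[One extra dimension suffices]\label{thm:gauss}
For every bounded Borel function $V:\R^d\to\R$, there is $F:\R^{d+1}\to\R^d$ with
\[
F_\#\gamma_{d+1}=\mu_V\qquad\text{and}\qquad\Lip F\le Ce^{C\osc V},
\]
where $C$ depends only on $d$.
\end{theorem}

The proofs are in Appendix~\ref{app:analysis}. By Theorems~\ref{thm:negative} and~\ref{thm:gauss}, for $d\ge2$, \emph{the least $k$ such that every bounded perturbation of $\gamma_d$ is a Lipschitz image of $\gamma_k$ is $k=d+1$.}

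\section{Consequences}\label{sec:consequences}

A perturbation can be pulled back through any chart, so Theorem~\ref{thm:gauss} extends beyond Gaussian reference measures.

\begin{corollary}[Holley--Stroock principle for transport]\label{cor:closure}
Let $\lambda=T_\#\gamma_d$, where $T$ is an $L$-Lipschitz map into a metric space, and let $V$ be a bounded Borel function on that space. The probability measure proportional to $e^{-V}\lambda$ is the image of $\gamma_{d+1}$ under a $CLe^{C\osc V}$-Lipschitz map.
\end{corollary}

By \citet{caffarelli}, this applies with $L=\alpha^{-1/2}$ to every probability density $e^{-W}$ on $\R^d$ with $\nabla^2W\succeq\alpha I$ and $\alpha>0$.

Comparing densities in an $n$-fold product loses a factor exponential in $n$. Taking products of Lipschitz maps loses nothing, which gives the following example.

\begin{corollary}[Waists of product measures]\label{cor:waist}
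Let $\mu=\mu_{V_1}\otimes\dots\otimes\mu_{V_n}$ with $\osc V_i\le a$, and put $L:=Ce^{Ca}$. For every continuous $f:\R^{dn}\to\R^k$ with $k\le dn$, there is $y\in\R^k$ such that
\[
\mu\{x:\operatorname{dist}(x,f^{-1}(y))\le Lr\}\ge\gamma_k(B(0,r))\qquad\text{for all }r>0 .
\]
\end{corollary}

Finally, no number of additional coordinates removes the exponential dependence in Theorem~\ref{thm:gauss}.

\begin{proposition}[Exponential dependence is necessary]\label{prop:sharp}
Let $V=a\mathbf 1_{\{|x_1|\le1\}}$ with $a\ge C$. For every $k$, every map $F$ with $F_\#\gamma_k=\mu_V$ has $\Lip F\ge ce^a$.
\end{proposition}

These three statements are proved in Appendix~\ref{app:consequences}.

\section{Conclusion}

For $d\ge2$, a bounded perturbation of $\gamma_d$ need not be a Lipschitz image of $\gamma_d$, but it is always a Lipschitz image of $\gamma_{d+1}$. The obstruction comes from a shortage of sheets far from the origin. The construction adjusts a requested density to the chart that this density generates. Two questions are not settled here. Our Lipschitz constant depends on $d$, and we do not know whether a source of larger or infinite dimension permits a bound in terms of $\osc V$ alone. Also, $V_\varepsilon$ has unbounded support, and we do not know whether a single compactly supported $V$ can exclude every Lipschitz map from $\gamma_d$.

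\appendix

\section{Related Work and Quoted Results}

\subsection{Detailed Related Work}\label{app:related}

\paragraph{Distribution matching.}
We take three things from \citet{surface}: the loop from density to cells to chart and back, the splitting of a transport into a coarse stage and local corrections, and the pullback of a preference through a chart, which appears in Corollary~\ref{cor:closure}. Their mesh is moved by the flow of \citet{moser}, which needs regular densities. For bounded measurable densities, \citet{riviere} obtain H\"older homeomorphisms. Theorem~\ref{thm:cube} gives up injectivity and obtains a Lipschitz bound.

\paragraph{Singular Lipschitz maps.}
Mapping a Cantor set onto a lower-dimensional cube is the idea behind the examples of \citet{whitney} and \citet{kaufman}. Factoring such a map through a space-filling curve appears in \citet{kmz}. Lipschitz maps whose critical set has a nonsingular pushforward are studied by \citet{abc}. What we add is the uniform density bound on the gaps and the fixed-point correction. Together they prescribe the entire pushforward measure.

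\paragraph{Non-realizable densities.}
Lemma~\ref{lem:pattern} is a short version of the stretching argument of \citet{bk}. That argument was applied to several maps at once by \citet{dkk}, and \citet{takac} treats convex combinations of Jacobians. We include a proof in order to have the exact statement we need. The new step in Theorem~\ref{thm:negative} is the reduction to a compact source in Proposition~\ref{prop:limit}.

\subsection{Quoted Results}\label{app:tools}

Besides textbook analysis, including the Gaussian isoperimetric inequality, we use the following facts.
\begin{enumerate}[label=\textbf{(F\arabic*)},leftmargin=*]
\item \citep{milne} There is a surjection $H:[0,2^d]\to Q$ that pushes Lebesgue measure onto Lebesgue measure and satisfies $|H(s)-H(t)|\le C|s-t|^{1/d}$.
\item (Schauder--Tychonoff) A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.
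\item \citep[Chapter 8]{dacorogna} If uniformly Lipschitz maps $g_n:[0,1]^d\to\R^d$ converge uniformly to $g$, then $\det\nabla g_n\to\det\nabla g$ weakly-$*$ in $L^\infty$.
\item (\citealp[Proposition 2.15]{dkk}, building on \citealp{bonk}) Call a Lipschitz map \emph{regular} if, for some $M$, the preimage of every ball of radius $r$ is covered by $M$ balls of radius $Mr$. Let $U\subset\R^d$ be open and nonempty, and let $f:\overline U\to\R^d$ be regular. Then there is a nonempty open set $O\subset f(\overline U)$ whose preimage is a finite disjoint union of open sets, each of which $f$ maps onto $O$ by a bi-Lipschitz homeomorphism.
\item \citep{gromov} For every continuous $f:\R^N\to\R^k$ with $k\le N$, there is $y$ such that $\gamma_N\{x:\operatorname{dist}(x,f^{-1}(y))\le r\}\ge\gamma_k(B(0,r))$ for all $r>0$.
\end{enumerate}

\section{Proofs for the Obstruction}

\subsection{Proof of Lemma~\ref{lem:pattern}}\label{app:pattern}

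\begin{proof}
Since $|S_i|\le2^{i+3}s_i$, we have
\begin{align}
\sum_{i>j}|S_i|\le C2^{-j}s_j .
\label{eq:finer}
\end{align}
Suppose that a representation exists. After shrinking $B$, the functions $w_i$ are bounded and uniformly continuous. Put $g:=(g_1,\dots,g_N):B\to\R^{dN}$, and let $\ell$ be the supremum of $|g(x+te_1)-g(x)|/t$ over the segments $[x,x+te_1]\subset B$ with $t>0$. Then $|\partial_1g|\le\ell$ almost everywhere.

We first find cubes on which $\partial_1g$ is nearly constant. Given $\delta>0$, choose a segment for which $v:=(g(x+te_1)-g(x))/t$ satisfies $|v|^2\ge\ell^2-\delta$. Let $x^{(j)}$ be a point of $2^{-j}\Z^d$ nearest to $x$, and put
\[
Z_j:=x^{(j)}+\bigl[0,s_j\lfloor t/s_j\rfloor\bigr]\times[0,s_j]^{d-1}.
\]
For large $j$ this is a row of cubes of side $s_j$ inside $B$. Integrating along lines parallel to $e_1$ shows that the mean of $\partial_1g$ over $Z_j$ tends to $v$. Expanding the square gives
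\[
\limsup_{j\to\infty}\frac1{|Z_j|}\int_{Z_j}|\partial_1g-v|^2\le\ell^2-|v|^2\le\delta .
\]
So, for all large $j$, the mean of $|\partial_1g-v|^2$ over some cube of the row is at most $2\delta$.

Letting $\delta\to0$, we obtain indices $j_n\to\infty$, bounded vectors $v_n$, and cubes $\xi_n+s_{j_n}[0,1]^d$ on which the mean of $|\partial_1g-v_n|^2$ tends to zero. The first coordinate of $\xi_n$ lies in $s_{j_n}\Z$ and the second lies in $2^{-j_n}\Z$. By~\eqref{eq:pattern} and~\eqref{eq:finer}, $\phi(\xi_n+s_{j_n}z)=\cos2\pi z_1$ for all $z\in[0,1]^d$ outside a set of measure $o(1)$.

Along a subsequence, $v_n\to\bar v$, $w_i(\xi_n)\to\bar w_i$, and the maps $z\mapsto(g(\xi_n+s_{j_n}z)-g(\xi_n))/s_{j_n}$ converge uniformly to a Lipschitz map $\bar g$ with $\partial_1\bar g=\bar v$. Thus $\bar g(z)=z_1\bar v+\bar g(0,z_2,\dots,z_d)$, and $\nabla\bar g$ does not depend on $z_1$. By (F3),
\[
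e^{\varepsilon\cos2\pi z_1}=\sum_{i=1}^N\bar w_i\det\nabla\bar g_i(z)\qquad\text{almost everywhere on }[0,1]^d .
\]
The left side depends on $z_1$ and the right side does not, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

\begin{proof}
Let $L\ge1$ be a Lipschitz constant for $T$, and write $R=R_n$. The balls $B(y,1/R)$ with $y\in Y_n$ are disjoint, and for large $n$ there are at least $cR^{2d}$ of them. Divide $[-3R,3R]^d$ into $(6R^2)^d$ closed cubes of side $1/R$. The image of each cube meets at most $CL^d$ of the balls. Hence some ball $B(y_n,1/R)$ meets the images of at most $CL^d$ cubes.

Pass to a subsequence on which the number $M$ of these cubes is constant, and write them as $x_{n,i}+[0,1]^d/R$ for $1\le i\le M$. Define
\[
f_{n,i}(z):=R\bigl(T(x_{n,i}+z/R)-y_n\bigr)\quad(z\in[0,1]^d),\qquad b_{n,i}:=\frac{\gamma_d(x_{n,i})}{\gamma_d(y_n)} .
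\]
The maps $f_{n,i}$ are $L$-Lipschitz and bounded by $1+L\sqrt d$. The numbers $b_{n,i}$ are also bounded in $n$. Indeed, the $i$th cube has Gaussian mass at least $cR^{-d}\gamma_d(x_{n,i})$. Its image lies in $B(y_n,(1+L\sqrt d)/R)$, whose $\mu_{V_\varepsilon}$-mass is at most $R^{-d}\gamma_d(y_n)$ times a constant depending on $d,L,\varepsilon$.

Let $\psi\in C_c(B(0,1))$. Test $T_\#\gamma_d=\mu_{V_\varepsilon}$ against $\psi(R(\cdot-y_n))$ and divide by $R^{-d}\gamma_d(y_n)$. The complement of $[-3R,3R]^d$ has Gaussian mass at most $2de^{-9R^2/2}$, while $\gamma_d(y_n)\ge ce^{-2R^2}$. Its contribution therefore tends to zero. With $Z:=\int e^{-V_\varepsilon}\dd\gamma_d$, we obtain
\[
\sum_{i=1}^Mb_{n,i}\int_{[0,1]^d}\psi(f_{n,i}(z))\,e^{-\frac{x_{n,i}\cdot z}{R}-\frac{|z|^2}{2R^2}}\dd z+o(1)
=\frac1Z\int\psi(u)\,e^{\varepsilon\phi_n(u)-\frac{y_n\cdot u}{R}-\frac{|u|^2}{2R^2}}\dd u .
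\]
Along a further subsequence, independent of $\psi$, we have $f_{n,i}\to f_i$ uniformly, $b_{n,i}\to b_i$, $x_{n,i}/R\to\alpha_i$ and $y_n/R\to\beta$. Taking the limit and replacing $\psi(u)$ by $Ze^{\beta\cdot u}\psi(u)$ gives
\[
\sum_{i=1}^M\int_{[0,1]^d}\psi(f_i(z))\,w_i(z)\dd z=\int\psi\,e^{\varepsilon\phi},\qquad w_i(z):=Zb_i\,e^{\beta\cdot f_i(z)-\alpha_i\cdot z}.
\]
Discard the indices with $b_i=0$. At least one index remains. Translating the remaining unit cubes to disjoint positions gives $\Omega$, $f$ and $w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:negative}}\label{app:negative}

\begin{proof}
(i) For $k<d$, a Lipschitz image of $\R^k$ is a null set. For $k=d$, suppose that a map exists, and take $\Omega,f,w$ from Proposition~\ref{prop:limit}. The open set $U:=\{x\in\operatorname{int}\Omega:|f(x)|<\frac12\}$ is nonempty.

We check that $f|_{\overline U}$ is regular. Let $L'\ge1$ be a Lipschitz constant for $f$. Let $B(u,r)$ meet $f(\overline U)$, with $r\le\frac18$, so that $B(u,2r)\subset B(0,1)$. Consider a $2r/L'$-separated subset of $f^{-1}(B(u,r))$. For its points $x$, the sets $\Omega\cap B(x,r/L')$ are disjoint, have volume at least $c(r/L')^d$, and are mapped into $B(u,2r)$. On the other hand,
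\[
|f^{-1}(B(u,2r))|\le\frac{e^\varepsilon}{\min w}\,|B(u,2r)| .
\]
The size of the separated set is thus bounded independently of $u$ and $r$, and a maximal such set in $\overline U$ gives the required cover. For $r>\frac18$ the cover exists because $\Omega$ is bounded.

Let $O$ be given by (F4). It is an open subset of the closed ball of radius $\frac12$, so $O\subset B(0,\frac12)$. Consequently $f^{-1}(O)\setminus U$ lies in the null set $\partial\Omega$. Take a ball $B\subset O$, and let $g_1,\dots,g_N$ be the bi-Lipschitz inverse branches of $f$ over $B$. The change-of-variables formula gives
\[
e^{\varepsilon\phi}=\sum_{i=1}^N(w\circ g_i)\,|\det\nabla g_i|\qquad\text{almost everywhere on }B .
\]
Each $g_i$ either preserves or reverses orientation on $B$, so $\det\nabla g_i$ has one sign almost everywhere. This contradicts Lemma~\ref{lem:pattern}.

(ii) Let $V^{(n)}\in C_c^\infty(\R^d)$ be the partial sums of~\eqref{eq:badV}, so that $\mu_{V^{(n)}}\to\mu_{V_\varepsilon}$ in total variation. Suppose that for every $n$ an $L$-Lipschitz map $T_n$ pushes $\gamma_d$ onto $\mu_{V^{(n)}}$. The closed ball of radius $L$ about $T_n(0)$ has $\mu_{V^{(n)}}$-mass at least $\gamma_d(B(0,1))$, so the points $T_n(0)$ are bounded. A locally uniform subsequential limit of the $T_n$ is Lipschitz and pushes $\gamma_d$ onto $\mu_{V_\varepsilon}$, contradicting (i).
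\end{proof}

\section{Details for the SPARE Construction}\label{app:construction}

\subsection{Proof of Lemma~\ref{lem:cells}}

\begin{proof}
By (F1), $\Theta_\sigma$ is an increasing bijection from $[0,2^d]$ onto $[0,m]$, with slopes between $1/(2A)$ and $A$. Its inverse pushes Lebesgue measure onto $\sigma(H(t))\dd t$, and $H$ pushes this measure onto $\sigma$. This proves (i).

By~\eqref{eq:cellmass}, the interval $\Theta_\sigma^{-1}(I_P)$ has length at most $2^{D+1}A^22^{-jD}$. The H\"older bound for $H$ gives (ii).

For (iii), suppose that $y_P\in B(y,r)$. Then $h_\sigma(I_P)\subset B(y,Cr)$ by (ii). The intervals $I_P$ with $P\in\Pc_j$ have disjoint interiors and lengths at least $A^{-1}2^{-jD}$. By (i), those mapped into $B(y,Cr)$ have total length at most $CAr^d$. Dividing gives (iii).

For (iv), note that $H_\#(\mathbf 1_{[0,t]}\dd s)$ has a density bounded by $1$, and $\Theta_\sigma(t)$ is the integral of $\sigma$ against this density. Weak convergence $\sigma_n\to\sigma$ in $\Dc$ therefore gives pointwise convergence of $\Theta_{\sigma_n}$ to $\Theta_\sigma$. By the slope bounds, these functions and their inverses converge uniformly. Hence $h_{\sigma_n}\to h_\sigma$ uniformly.
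\end{proof}

\subsection{Proof of Lemma~\ref{lem:shell}}

\begin{proof}
Fix a triangulation of $\Sigma$ and take its barycentric subdivision. In each $D$-simplex of the subdivision, the vertices on $\partial\Sigma$, if there are any, span a face contained in a single component of $\partial\Sigma$.

Suppose that on each of the two boundary components we prescribe an affine map whose linear part is a nonzero multiple of $p$. Any choice of values at the interior vertices defines a piecewise affine map with these boundary values. Let $B$ be its $d\times D$ derivative on a given $D$-simplex. We claim that $\det(BB^\top)$ is a nonzero polynomial in the interior values. This is clear if the simplex has no boundary vertices. If it has $k+1$ boundary vertices, their images span an affine space of dimension at least $k-1$, because $\ker p$ is a line. The other $D-k$ vertices are free. Since $(k-1)+(D-k)=d$, their values can be chosen so that $B$ has rank $d$. This proves the claim. There are finitely many simplices, so one choice of interior values gives $\det(BB^\top)>0$ on all of them.

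By the coarea formula, an affine map with derivative $B$ pushes Lebesgue measure on a subset of $X$ onto a measure with density at most
\begin{align}
2\sqrt D\,\det(BB^\top)^{-1/2}.
\label{eq:coarea}
\end{align}

For (i), choose such a map $\Psi_{e,0}$ for each of the $2^D$ vectors $e$. Let $\chi$ be affine on each simplex, equal to $0$ on the outer boundary and equal to $1$ on the inner boundary. Put $\Psi_{e,v}:=\Psi_{e,0}+\chi v$. If $\kappa$ is small, all the determinants remain at least $c$ for $|v|\le\kappa$, and~\eqref{eq:coarea} gives the density bound.

For (ii), choose interior values that work for the outer data $p$ and the inner data $2p$. Keep these values, replace the outer data by $sp$, and call the resulting map $\Xi_s$. On each simplex its derivative $B_s$ is affine in $s$. So $\det(B_sB_s^\top)$ is a nonnegative polynomial of degree at most $2d$, and it is positive at $s=1$. After decreasing $\kappa$, it is at least $cs^{2d}$ for $0<s\le\kappa$. The map $\Psi^r:=r\,\Xi_{1/r}$ has the required boundary values, and its determinants are at least $c$. Again~\eqref{eq:coarea} applies.

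In both cases the sup and Lipschitz bounds follow from the bounds on the vertex values, since the triangulation is fixed.
\end{proof}

\section{Proofs for the Fixed-Point Analysis}\label{app:analysis}

We use the following gluing fact. If a map on a convex set is $L$-Lipschitz on each member of a locally finite closed cover, then it is $L$-Lipschitz. To see this, travel along a segment and jump successively to the last point of the segment in each of finitely many members.

\subsection{Proof of Proposition~\ref{prop:chart}}

\begin{proof}
The map $\tau_\eta$ is $C/\eta$-Lipschitz on its thin shell. It equals $z$ on the outer boundary and $z/(2(1-\eta))$ on the inner boundary. It preserves rays and sends the radius $t=|z|_\infty$ to $s=1-(1-t)/(2\eta)$. Hence it pushes Lebesgue measure onto the density
\begin{align}
2\eta(t/s)^{D-1}\le2^D\eta .
\label{eq:tau}
\end{align}

(i) For $P\in\Pc_j$, put $a_P:=y_P+r_j\,p\circ z_P$. Let $G^{(n)}$ be given by~\eqref{eq:chart} outside the cubes of $\Pc_n$, and by $a_P$ on each $P\in\Pc_n$.

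We check that the pieces agree. For a slot $\widehat P$ of $P\in\Pc_j$ we have $z_P=(z_{\widehat P}+e)/2$, so~\eqref{eq:chart} equals $a_P$ on $\partial\widehat P$. On $\partial P'$ we have $\tau_{\eta_j}\circ z_{\widehat P}=z_{P'}/2$, so the same formula equals
\[
y_P+r_jv+r_jq\,p\circ z_{P'}=a_{P'} .
\]
Likewise, the formula on the outer shell equals $p$ on $\partial X$ and $a_{P_0}$ on $\partial P_0$. Thus $G^{(n)}$ is well defined and continuous.

On each closed shell of a slot of $P\in\Pc_j$, the Lipschitz constant is at most
\[
\frac{Cr_j2^j}{\eta_j}=\frac{Cr_0}{\eta_0},
\]
because $2q=2^{-1/d}$. The same bound holds on the outer shell and for the maps $a_P$. By gluing, $\Lip G^{(n)}\le Cr_0/\eta_0$.

By~\eqref{eq:sitemotion}, Lemma~\ref{lem:shell} and summation of a geometric series,
\begin{align}
|G^{(n)}-y_P|\le Cr_j\quad\text{on }P\in\Pc_j,\qquad n\ge j .
\label{eq:local}
\end{align}
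Hence $G^{(n)}$ converges uniformly, its limit is $G_\sigma$, and $G_\sigma$ also satisfies~\eqref{eq:local}. Composing with $\Pi$ gives $F_\sigma=p$ on $\partial X$. Once $c_1$ is fixed in part (iii), it also gives $\Lip F_\sigma\le CA^{6+2/d}\le CA^7$.

(ii) The sites lie in $Q$, so $F_\sigma=G_\sigma$ on $K$. For continuous $\psi$ on $Q$, the bound~\eqref{eq:local}, the identity $\nu(K\cap P)=|I_P|$ and Lemma~\ref{lem:cells}(i) give
\[
\int_K\psi(F_\sigma)\dd\nu=\lim_{j\to\infty}\sum_{P\in\Pc_j}\psi(y_P)\,|I_P|=\int_0^m\psi(h_\sigma(t))\dd t=\int_Q\psi\,\sigma .
\]

(iii) Consider the shell of one slot of $P\in\Pc_j$. We follow its measure through the four maps in~\eqref{eq:chart}. The initial density is at most $A$. The bound is multiplied by at most $2^{-jD}$ under $z_{\widehat P}$, by $C\eta_j$ under $\tau_{\eta_j}$ according to~\eqref{eq:tau}, by $C$ under $\Psi_{e,v}$, and by $r_j^{-d}$ under the final dilation and translation. The image measure thus has density at most
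\[
CA\,\eta_j\,2^{-jD}r_j^{-d},
\]
and it is supported in $B(y_P,Cr_j)$.

By Lemma~\ref{lem:cells}(iii), a point of $\R^d$ lies in these balls for at most $CA^2r_j^d2^{jD}$ cubes $P\in\Pc_j$. All shells at this level therefore contribute density at most $CA^3\eta_j$. The outer shell contributes at most $CA\eta_0$. Summing over $j$,
\[
(G_\sigma)_\#(\nu|_{X\setminus K})\le CA^3\eta_0 .
\]
This measure is supported in $B(0,Cr_0)$, which meets at most $Cr_0^d\le CA^2$ tiles of $Q+2\Z^d$. After folding,
\[
E_\sigma\le CA^5\eta_0=Cc_1/A .
\]
The constant here does not depend on $c_1$, so we can choose $c_1$ to make the bound at most $1/(2A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

\begin{proof}
Let $\sigma\in\Dc$. Proposition~\ref{prop:chart}(iii) gives $1/(2A)\le\rho_1-E_\sigma\le A$. Also $\int_Q(\rho_1-E_\sigma)=\nu(X)-\nu(X\setminus K)=m$. Thus $\mathcal U(\Dc)\subset\Dc$.

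Suppose that $\sigma_n\to\sigma$ weakly in $\Dc$. The shells do not depend on the request, and on each shell the formula~\eqref{eq:chart} depends continuously on at most two sites. By Lemma~\ref{lem:cells}(iv), $F_{\sigma_n}\to F_\sigma$ pointwise on $X\setminus K$. Dominated convergence gives $\int\psi E_{\sigma_n}\to\int\psi E_\sigma$ for every continuous $\psi$. The densities are uniformly bounded, so $E_{\sigma_n}\to E_\sigma$ weakly in $L^2(Q)$. Since the weak topology on $\Dc$ is metrizable, $\mathcal U$ is continuous.

By (F2), there is $\sigma\in\Dc$ with $\sigma=\rho_1-E_\sigma$. Proposition~\ref{prop:chart} then gives $(F_\sigma)_\#\nu=\sigma+E_\sigma=\rho_1$, together with the Lipschitz bound and the boundary values.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coarse}}

\begin{proof}
Write $\mu_V=\rho\gamma_d$, so that $1/A\le\rho\le A$. Since $A\ge2$, powers of $A$ absorb constants depending on $d$. Let $R=2^J\ge2$ be a radius to be chosen below. The tiling consists of $\Delta_0:=[-R,R]^d$ and, for each $j\ge J$, the grid cubes of side $2^{-j}$ that fill $[-2^{j+1},2^{j+1}]^d\setminus(-2^j,2^j)^d$. On each tile other than $\Delta_0$, the Gaussian density varies by a factor of at most $C$.

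We first replace $\rho$ by a smooth function with the same masses on these tiles. Fix a nonzero $\psi\in C_c^\infty((-1,1)^d)$ with $0\le\psi\le1$, and let $\psi_\Delta$ be its rescaling to $\Delta$. Put
\[
\bar\rho:=\frac1{2A}+\sum_{\Delta\ne\Delta_0}b_\Delta\psi_\Delta,\qquad b_\Delta:=\frac{\int_\Delta(\rho-\frac1{2A})\dd\gamma_d}{\int\psi_\Delta\dd\gamma_d}\in(0,CA].
\]
Then $\int_\Delta\bar\rho\dd\gamma_d=\mu_V(\Delta)$ for $\Delta\ne\Delta_0$. With constants independent of $R$,
\begin{align}
\frac1{2A}\le\bar\rho\le CA,\qquad|\nabla\bar\rho(x)|\le CA|x| .
\label{eq:rhobar}
\end{align}

We next match tails along rays. For $r>0$ and a unit vector $\theta$, put
\[
\omega(r):=r^{d-1}e^{-r^2/2},\qquad\Gamma(r):=\int_r^\infty\omega(s)\dd s,\qquad\bar\Gamma(r,\theta):=\int_r^\infty\bar\rho(s\theta)\,\omega(s)\dd s .
\]
For $r\ge1$, the standard Gaussian tail estimates give
\begin{align}
\Gamma(r)\asymp\frac{\omega(r)}r,\qquad\int_r^\infty s^2\omega(s)\dd s\le Cr\,\omega(r).
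\label{eq:tails}
\end{align}
In particular, $\Gamma(2r)\le Ce^{-3r^2/2}\Gamma(r)$ and $\Gamma(r/2)\ge ce^{3r^2/8}\Gamma(r)$ for $r\ge2$. By~\eqref{eq:rhobar}, $\bar\Gamma(r,\theta)/\Gamma(r)\in[1/(2A),CA]$. We can therefore choose $R$ with $R^2\le C\log A$ so that, for all $r\ge R$ and all $\theta$, the equation
\[
\Gamma(u)=\bar\Gamma(r,\theta)
\]
has its unique solution $u=u(r,\theta)$ in $[r/2,2r]$. The function $u$ is smooth.

By~\eqref{eq:tails}, $\omega(r)/\omega(u)\asymp\Gamma(r)/\bar\Gamma(r,\theta)$, which lies between $A^{-C}$ and $A^C$. Differentiating the equation and using~\eqref{eq:rhobar} and~\eqref{eq:tails}, we obtain
\begin{align}
\partial_ru=\frac{\bar\rho(r\theta)\,\omega(r)}{\omega(u)}\in[A^{-C},A^C],\qquad
|\nabla_\theta u|\le\frac{CA}{\omega(u)}\int_r^\infty s^2\omega(s)\dd s\le A^Cr .
\label{eq:du}
\end{align}
For $r<R$, set $u(r,\theta):=(r/R)\,u(R,\theta)$. The bounds on $u/r$, $\partial_ru$ and $\nabla_\theta u$ continue to hold.

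The map $S(r\theta):=u(r,\theta)\theta$ is a piecewise smooth homeomorphism of $\R^d$. In an orthonormal polar frame its derivative is triangular. The diagonal entries are $\partial_ru,u/r,\dots,u/r$, and the other nonzero entries are those of $\nabla_\theta u/r$. Hence $S$ and $T:=S^{-1}$ are $A^C$-Lipschitz. The density of $T_\#\gamma_d$ at $x=r\theta$ is
\[
\gamma_d(S(x))\,(u/r)^{d-1}\,\partial_ru .
\]
For $r>R$ this equals $\bar\rho(x)\gamma_d(x)$, by~\eqref{eq:du}. This proves both assertions on each tile $\Delta\ne\Delta_0$, with $t_\Delta$ the Gaussian density at its center.

The masses on $\Delta_0$ then agree as well, because both measures have total mass one. On $\Delta_0$ we have $|x|^2\le C\log A$ and $|S(x)|^2\le C\log A$, so both densities lie in $[A^{-C},A^C]$. Take $t_{\Delta_0}:=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

\begin{proof}
Take $A$, $T$ and the tiling from Proposition~\ref{prop:coarse}, and let $\mathsf u$ be the uniform probability measure on $[-1,1]$. For each tile $\Delta$, rescale $\Delta$ to $Q$ and divide both densities by the same constant. Theorem~\ref{thm:cube}, with $A^C$ in place of $A$, then gives a map $F_\Delta:\Delta\times[-1,1]\to\Delta$ such that
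\[
(F_\Delta)_\#\bigl((T_\#\gamma_d)|_\Delta\otimes\mathsf u\bigr)=\mu_V|_\Delta,\qquad F_\Delta(x,t)=x\ \text{ for }x\in\partial\Delta .
\]
Undoing the rescaling multiplies the Lipschitz constant by at most $\max\{1,\diam\Delta\}\le A^C$. Thus $\Lip F_\Delta\le A^C$, uniformly in $\Delta$.

By their boundary values, these maps glue to an $A^C$-Lipschitz map $\widetilde F:\R^d\times[-1,1]\to\R^d$ that pushes $T_\#\gamma_d\otimes\mathsf u$ onto $\mu_V$. Let $\Phi$ be the standard normal distribution function. The $1$-Lipschitz function $2\Phi-1$ pushes $\gamma_1$ onto $\mathsf u$. Therefore
\[
F(x,t):=\widetilde F\bigl(T(x),\,2\Phi(t)-1\bigr)
\]
pushes $\gamma_{d+1}$ onto $\mu_V$, and $\Lip F\le A^C=2^Ce^{C\osc V}$.
\end{proof}

\section{Proofs for the Consequences}\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:closure}]
The map $T$ pushes $\mu_{V\circ T}$ onto the required measure, and $\osc(V\circ T)\le\osc V$. Compose $T$ with the map that Theorem~\ref{thm:gauss} gives for $V\circ T$.
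\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:waist}]
The product of the $n$ maps from Theorem~\ref{thm:gauss} is an $L$-Lipschitz map $F$ with $F_\#\gamma_{(d+1)n}=\mu$. Apply (F5) to $f\circ F$. The map $F$ sends the closed $r$-neighborhood of $(f\circ F)^{-1}(y)$ into the closed $Lr$-neighborhood of $f^{-1}(y)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $F$ be $L$-Lipschitz, with first coordinate $F_1$. By symmetry of $\mu_V$, the set $\{F_1\le0\}$ has Gaussian measure $\frac12$. Its $1/L$-neighborhood lies in $\{F_1\le1\}$. The Gaussian isoperimetric inequality gives
\[
\Phi(1/L)-\tfrac12\le\mu_V\{0<x_1\le1\}\le Ce^{-a}.
\]
For large $a$, this forces $L\ge ce^a$.
\end{proof}

\end{document}
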